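# Limits of Robust Contraction Certificates on Lie Groups: The Cost of Range and of Integrability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how small an $\mathcal L_\infty$ gain the robust contraction inequalities of Lo, Qian and Liu can certify for initial errors of size $r$. We consider fully actuated left-invariant kinematics with the control included in the output. The metric may be any function of the state that satisfies the inequalities at rest, and the contraction rate is free. On every connected Lie group without a bi-invariant metric, the certified gain is at least of order $(r/\ln r)^{1/4}$. On $SE(2)$ and $SE(3)$ we determine the exact growth exponents. The best certified gain is $r^{1/3}$, up to constant and logarithmic factors, when the differential gain is the Jacobian of the feedback, as it is for neural controllers. It is $r^{1/4}$, in the same sense, when the differential gain is integrated along paths. The growth comes entirely from the certificate. For bounded signals and initial attitude errors up to $\pi/3$, a proportional controller has true gain arbitrarily close to one, whatever the position error.

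## I. INTRODUCTION

Contraction analysis [2] and control contraction metrics [3] reduce nonlinear tracking to pointwise matrix inequalities. Robust control contraction metrics (RCCMs) [4] carry the invariant-ellipsoid bound of [5] over to this setting and certify a gain $\alpha$ from peak disturbance to peak output deviation. Building on [6], Lo, Qian and Liu [1] formulated these inequalities on Lie groups and minimized $\alpha$ over a neural metric and a neural feedback.

The inequalities are used in two ways. In [3], [4], [6], a differential gain $K$ is integrated along a path from the reference to the state. In [1] and in other learning methods [7], [8], the inequalities are imposed on the Jacobian $K=\partial k/\partial x$ of the feedback itself. The second requirement is known to be stronger [3], [9], [8, Remark 4], but we know of no estimate of its cost in certified gain.

The limitations recorded so far are of other kinds. A forward-invariant contraction region must be contractible [10], and for an invariant metric it cannot contain an orbit of a circle subgroup [11]. The ellipsoidal bound can also be very loose for a given linear system [12]. These results do not say what remains achievable when the feedback, the metric and the rate are all optimized and topology is no obstacle. We address this question for fully actuated left-invariant kinematics whose output contains the control, and for metrics that are valid at rest (Assumption 1). Our contributions are the following.

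1. On any connected Lie group without a bi-invariant Riemannian metric, certifying all initial errors of size up to $r$ requires $r=O(\alpha^4\ln(3\alpha))$. Path integration attains the exponent $4$ on $SE(2)$ and $SE(3)$.
2. On $SE(2)$ and $SE(3)$, the Jacobian certificates of [1] require $r=O(\alpha^3\ln(3\alpha))$, even for purely translational errors. This is our main result. It holds for every $C^1$ feedback, and a constant metric attains the exponent $3$.

The integrability requirement therefore costs a factor $r^{1/12+o(1)}$, which no choice of network can recover. These statements concern growth rates, and the constants have not been optimized.

*Notations:* $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the induced matrix norm. We write $|v|_M^2=v^\top Mv$ and $\langle A\rangle=A+A^\top$. The Lie algebra $\mathfrak g$ of a connected Lie group $G$ is identified with Euclidean $\mathbb R^q$ by the hat map. The resulting left-invariant distance is $d$, and the identity is $\mathbf 1$. Along a trajectory, $|v(t)|_M$ is computed with $M(x(t))$.

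## II. PROBLEM STATEMENT AND PRELIMINARIES

The plant is
$$\dot x=x\,(u+w)^\wedge,\qquad z=(h(x),u),\qquad x\in G.\tag{1}$$
In the coordinates $\delta x=xv^\wedge$, its differential dynamics are $\dot v=-\mathrm{ad}_{u+w}v+\delta u+\delta w$, and we write $\delta h=Cv$. With $\delta u=Kv$, a Schur complement turns the conditions of [1, Proposition 1] into
$$\dot M+\langle M(K-\mathrm{ad}_{u+w})\rangle+2\lambda M+\alpha^{-1}M^2\preceq0,\tag{2}$$
$$C^\top C+K^\top K\preceq2\lambda\alpha M.\tag{3}$$
We have set the multiplier $\mu\le\alpha$ of [1] equal to $\alpha$, its most permissive value.

A *design* consists of constants $\lambda,\alpha>0$ and a positive definite $C^1$ metric $M(x)$ on a neighborhood of a set $\mathcal O\subseteq G$. A triple $(x,u,K)$ with $x\in\mathcal O$ is *admissible* if (2) and (3) hold with $w=0$. An *admissible trajectory* is an undisturbed solution of (1), with locally bounded measurable $u(t)$ and $K(t)$, whose triple is admissible for almost every $t$.

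**Assumption 1.** For every $x\in\mathcal O$ there is a $K$ such that $(x,0,K)$ is admissible.

This is the case $x^*=x$, $u^*=w=0$ of the conditions in [1], where one metric $M(x)$ serves all references. We assume no a priori bounds on $M$ or $\lambda$.

**Definition 1.** Take a design satisfying Assumption 1, a stationary reference $x^*\in\mathcal O$, and a set $\mathcal I\subseteq\mathcal O$ of initial states.

- The design is a *Jacobian certificate* for $\mathcal I$ if there is a feedback $k$, of class $C^1$ near $\mathcal O$ and with $k(x^*)=0$, whose undisturbed trajectories from $\mathcal I$ exist for all $t\ge0$ and are admissible with $K=\partial k/\partial x$.
- The design is a *path certificate* for $\mathcal I$ if from each point of $\mathcal I$ there is an admissible trajectory with
$$d(x(t),x^*)\le\sqrt{\overline m/\underline m}\;e^{-\lambda t}\,d(x(0),x^*),\qquad t\ge0,\tag{4}$$
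where $\underline m$ and $\overline m$ are the infimum and supremum of the eigenvalues of $M$ on $\mathcal O$.

Inequality (4) is the standard guarantee of a path-integral controller. Both definitions ask for little, which strengthens the lower bounds. The designs of Section IV will also handle moving references and disturbances.

Our main example is the rigid body on $SE(n)$, $n\in\{2,3\}$, with body-frame velocity input $u=(\omega,\nu)$:
$$\dot R=R(\omega+w_\omega)^\wedge,\qquad\dot p=R(\nu+w_\nu),\qquad z=(p,u).\tag{5}$$
For $n=2$, positions lie in a plane of $\mathbb R^3$ and rotation vectors are normal to that plane. System (5) belongs to the class treated in [1], with state space $SO(n)\times\mathbb R^n$. A certificate has *range* $r$ if it is a certificate for
$$\mathcal I_r=\{(R^*,p):|p-p^*|\le r\}.$$
Let $\alpha_J(r)$ and $\alpha_P(r)$ be the infima of $\alpha$ over Jacobian and path certificates of range $r$. Our goal is to find their growth in $r$.

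### A. Preliminaries

Multiply time by $2\lambda$ and divide $u,w,K,M$ by $2\lambda$. This changes neither $\alpha$ nor the curves traced in $G$. Conditions (2) and (3) become
$$\dot M+\langle M(K-\mathrm{ad}_{u+w})\rangle+M+\alpha^{-1}M^2\preceq0,\tag{6}$$
$$(2\lambda)^{-2}|Cv|^2+|Kv|^2\le\alpha|v|_M^2\quad\text{for all }v.\tag{7}$$
We use these units unless stated otherwise.

Along an admissible trajectory, a *closed-loop variation* solves $\dot v=(K-\mathrm{ad}_u)v$. By (6), it satisfies $|v(t)|_M\le e^{-(t-s)/2}|v(s)|_M$ for $t\ge s$. An *open-loop variation* solves $\dot o=-\mathrm{ad}_uo$, so that $o(t)=\mathrm{Ad}_{x(t)^{-1}x(s)}\,o(s)$.

**Proposition 1.** *Under Assumption 1, we have $\alpha\ge1$, and on $\mathcal O$,*
$$|v|\le2\alpha^{1/2}|v|_M,\qquad|v|_M\le2\alpha^{3/2}|v|.\tag{8}$$
*Put $\tau=\alpha^{-2}$. Along an admissible trajectory, for $0\le t-s\le\tau$ and every open-loop variation $o$,*
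$$|o(t)|_M\le2|o(s)|_M,\qquad\|\mathrm{Ad}_{x(t)^{-1}x(s)}\|\le8\alpha^2.\tag{9}$$

*Proof.* At rest, $\dot M=0$ and $\mathrm{ad}_u=0$. Evaluate (6) and (7) on a unit eigenvector $v$ of $M$ with eigenvalue $m$. This gives
$$1+m/\alpha\le2|Kv|\le2\sqrt{\alpha m}.$$
Dropping either term on the left yields $1/(4\alpha)\le m\le4\alpha^3$, which is (8). Since $1+m/\alpha\ge2\sqrt{m/\alpha}$, we also get $\alpha\ge1$.

For an open-loop variation, (6) and (7) give
$$\tfrac{d}{dt}|o|_M^2\le-2(Mo)^\top Ko-\alpha^{-1}|Mo|^2\le\alpha|Ko|^2\le\alpha^2|o|_M^2.$$
The first bound in (9) follows from $e^{1/2}\le2$. The second then follows from (8). ∎

In particular, the right side of (4) is at most $4\alpha^2e^{-t/2}d(x(0),x^*)$.

## III. LIMITS OF ROBUST CONTRACTION CERTIFICATES ON LIE GROUPS

This section contains the lower bounds. We first read (9) as a speed limit of order $\alpha^4$. We then show that a rigid body can travel much farther than $\alpha^3$ only by collapsing $n$-dimensional volume, and that the flow of a single feedback cannot do this everywhere.

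### A. A lower bound on general Lie groups

A connected Lie group has a bi-invariant Riemannian metric exactly when $\mathrm{Ad}(G)$ is bounded [14]. In the unbounded case, classical arguments give a function on which the speed limit acts.

**Proposition 2.** *If $\mathrm{Ad}(G)$ is unbounded, there are a continuous function $f:G\to[0,\infty)$, an element $g_0$ and constants $c_0,C_0>0$ such that*
$$f(gg')\le f(g)+f(g'),\qquad f(g)\le C_0\|\mathrm{Ad}_g\|,\qquad f(g_0^j)\ge c_0j\quad(j\ge1).$$

*Proof.* If some $\mathrm{Ad}_{g_0}$ has spectral radius above one, take $f(g)=\max\{0,\ln\|\mathrm{Ad}_g\|\}$. Otherwise, since $G$ contains inverses, all eigenvalues of all $\mathrm{Ad}_g$ have modulus one.

In that case the action $\rho$ on any irreducible subquotient of $\mathfrak g$ is bounded, by Burnside's trace argument. Indeed, on the algebra spanned by $\rho(G)$, the kernel of the trace form is an ideal of nilpotent matrices, and it vanishes by irreducibility. For a basis $\rho(g_i)$ of this algebra, the bounded numbers $\operatorname{tr}\rho(gg_i)$ are therefore linear coordinates of $\rho(g)$.

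Let $U\ne\mathfrak g$ be the invariant subspace of vectors with bounded orbits, and let $U'/U$ be an irreducible submodule of $\mathfrak g/U$. Choose invariant inner products on $U$ and $U'/U$. Then
$$\mathrm{Ad}_g|_{U'}=\begin{bmatrix}O_1(g)&B(g)\\0&O_2(g)\end{bmatrix},$$
where $O_1,O_2$ are orthogonal and $B$ is unbounded. The formula $g\cdot Z=(O_1(g)Z+B(g))O_2(g)^{-1}$ defines an action by isometries of the Frobenius norm. Its orbits are unbounded, so it has no fixed point. The function $f(g)=\|g\cdot0\|_F$ has the first two properties.

Let $\mathfrak h$ be the Lie algebra of Killing fields of this action. We claim that one of its fields has no zero. Suppose otherwise. Then $\mathfrak h$ contains no nonzero constant field, so taking linear parts embeds it in an orthogonal Lie algebra. It is thus the sum of a compact semisimple algebra and a center. By Weyl's theorem the semisimple part generates a compact group, whose fixed points form a nonempty affine subspace. The flow of a central field preserves this subspace and commutes with the orthogonal projection onto it. Projecting a zero of the field gives a zero inside the subspace. Repeating this for a basis of the center produces a point fixed by $G$, a contradiction.

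Take $X\in\mathfrak g$ whose field $Z\mapsto\Omega Z+Z_0$ has no zero. As $\Omega$ is skew, $Z_0$ has a nonzero component in $\ker\Omega$. The flow advances along that component at constant speed, so $g_0=\exp X$ has the third property. ∎

**Proposition 3.** *Suppose $G$ has no bi-invariant Riemannian metric. There are $g_0\in G$ and $C_G>0$, depending only on $G$ and the inner product on $\mathfrak g$, such that every path certificate for the single initial state $x^*g_0^j$ satisfies*
$$j\le C_G\,\alpha^4\ln(3\alpha).$$

*Proof.* Take $f$ and $g_0$ from Proposition 2. Subdividing a minimizing geodesic gives $f(g)\le C_1(1+d(g,\mathbf 1))$. Also $d(x(0),x^*)\le j\,d(g_0,\mathbf 1)$. By (4) and (8), at a time $T=C_2\ln(3\alpha)$ we have
$$f(x^{*-1}x(T))\le C_1+c_0j/2.$$
Cut $[0,T]$ into at most $\alpha^2T+1$ intervals of length at most $\tau$. By subadditivity and (9), $f(x^{*-1}x(t))$ decreases by at most $8C_0\alpha^2$ on each of them. Its initial value is at least $c_0j$. Hence $c_0j/2\le C_1+8C_0\alpha^2(\alpha^2T+1)$. ∎

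Since $x^*g_0^j$ lies within distance $O(j)$ of $x^*$, a certificate for the ball of radius $r$ requires $r=O(\alpha^4\ln(3\alpha))$.

### B. Volume collapse along long rigid-body motions

For the rest of this section, $G=SE(n)$ with $n\in\{2,3\}$. We express variations in the inertial frame, as $v=(\xi,y)$ with $\delta R=\xi^\wedge R$ and $\delta p=y$, and transform $M$ and $K$ accordingly. The change of frame is orthogonal, so (7), (8) and the first bound in (9) are preserved. Closed-loop variations solve
$$\dot v=Av,\qquad Av=(0,\xi\times\dot p)+Kv,$$
and (6) reads $\dot M+\langle MA\rangle+M+\alpha^{-1}M^2\preceq0$.

For a unit rotation vector $\eta$,
$$o(t)=\big(\eta,\ \eta\times(p(t)-p(s))\big)\tag{10}$$
is an open-loop variation. For $0\le t-s\le\tau$, Proposition 1 gives $|o(t)|_M\le4\alpha^{3/2}$. Consequently,
$$|K(t)o(t)|\le4\alpha^2,\qquad|p(t)-p(s)|\le8\alpha^2,\tag{11}$$
where the second bound uses an $\eta$ orthogonal to $p(t)-p(s)$.

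Let $\Phi(t,s)$ be the transition matrix of $A$. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$ are taken with respect to the metrics at $x(s)$ and $x(t)$.

**Proposition 4.** *Under Assumption 1, if an admissible trajectory on $[0,T]$ has $\sigma_n(\Phi(T,0))\ge1/2$, then*
$$|p(T)-p(0)|\le4\cdot10^4\,\alpha^3.$$

The idea is that, at high speed, an attitude disturbance produces a large sideways error. A small gain forces sideways errors to be forgotten quickly. But every $n$-dimensional space of variations contains one that is sideways and has no roll about the direction of travel.

*Proof.* Since $1/2\le\sigma_1\le e^{-T/2}$, we have $T\le2$. By (11) we may assume $T\ge\tau$.

*Step 1: slow variations and their duals.* Let $v_1,\dots,v_n$ be the closed-loop variations that start at $M$-orthonormal singular vectors for $\sigma_1,\dots,\sigma_n$. Put $V=[v_1\ \cdots\ v_n]$. For every unit $c\in\mathbb R^n$, the variation $Vc=(\xi,y)$ has $M$-norm at most one. By (7) and (8),
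$$|y|\le2\sqrt\alpha,\qquad|\dot\xi|\le\sqrt\alpha,\qquad|\dot y-\xi\times\dot p|\le\sqrt\alpha.\tag{12}$$

Solve $\dot\psi_i=-A^\top\psi_i$ with $\psi_i(T)=\sigma_i^{-2}M(x(T))v_i(T)$, and let $\Psi$ have rows $\psi_i^\top$. Then $\Psi V=I_n$ on $[0,T]$. Multiplying (6) on both sides by $M^{-1}$ shows that
$$\tfrac{d}{dt}\big(\psi_i^\top M^{-1}\psi_i\big)\ge\alpha^{-1}|\psi_i|^2.$$
The quantity being differentiated is nonnegative and equals $\sigma_i^{-2}\le4$ at time $T$. Hence $\gamma(t)=\|\Psi(t)\|_F$ satisfies
$$\int_0^T\gamma^2\le12\alpha,\qquad\int_0^T\gamma\le5\sqrt\alpha.\tag{13}$$

*Step 2: a time grid.* Consider the points $t_0+j\tau$ in $[0,T]$, where $0\le t_0<\tau$. By averaging over $t_0$ and using (13), we can choose $t_0$ so that
$$\sum_{\text{grid points }t}\big(8\sqrt\alpha\,\gamma(t)+3200\,\gamma(t)^2\big)\le\alpha^2(40\alpha+38400\alpha).\tag{14}$$
Call the interval between two consecutive grid points a *cell*. Group consecutive cells into *blocks* of $\lceil\sqrt\alpha\rceil$ cells, the last block possibly having fewer. There are at most $3\alpha^{3/2}$ blocks, each of duration at most $\ell=2\alpha^{-3/2}\le2$. A block $J$ is *fast* if the set $p(J)$ has diameter at least $\alpha^{3/2}$.

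The blocks that are not fast contribute at most $3\alpha^3$ to the displacement. The two pieces of $[0,T]$ outside the grid contribute at most $16\alpha^2$. It remains to treat the fast blocks.

*Step 3: slow variations have little tilt on a fast block.* Choose $t'<t''$ in a fast block $J$ so that $H=p(t'')-p(t')$ realizes the diameter. Let $(\xi,y)=Vc$ with $|c|=1$. Integration by parts gives
$$\int_{t'}^{t''}\xi\times\dot p=\xi(t'')\times H-\int_{t'}^{t''}\dot\xi\times\big(p-p(t')\big).$$
By (12), the left side has norm at most $(4+\ell)\sqrt\alpha$, and the last integral has norm at most $\sqrt\alpha\,\ell|H|$. Moreover, $\xi$ changes by at most $\sqrt\alpha\,\ell$ on $J$. Thus for every $t\in J$,
$$\frac{|\xi(t)\times H|}{|H|}\le\frac{6\sqrt\alpha}{|H|}+2\sqrt\alpha\,\ell\le\frac{10}{\alpha}.\tag{15}$$

*Step 4: the duals are small on sideways vectors.* Let $[s,t]$ be a cell of $J$ with $\Delta=p(t)-p(s)\ne0$. For the variation (10), we have $\frac{d}{dt}(\Psi o)=-\Psi Ko$. Integrating and using (11),
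$$|\Psi(t)(0,\eta\times\Delta)|\le\Gamma:=\gamma(s)+\gamma(t)+4\alpha^2\int_s^t\gamma.$$
Every $y\in\mathbb R^n$ orthogonal to $\Delta$ equals $(|y|/|\Delta|)\,\eta\times\Delta$ for some unit rotation vector $\eta$. Therefore
$$|\Psi(t)(0,y)|\le\Gamma\,|y|/|\Delta|\qquad\text{whenever }y\perp\Delta.\tag{16}$$

*Step 5: the displacement in a cell.* Choose a unit $c\in\mathbb R^n$ such that $V(t)c=(\xi,y)$ has $\xi\perp H$ and $y\perp\Delta$. For $n=3$ these are two linear conditions on $c$. For $n=2$ the first is automatic. So $c$ exists in both cases.

By (15), $|\xi|\le10/\alpha$. With (12) and (16), this gives
$$1=|\Psi(t)V(t)c|\le\frac{10\gamma(t)}{\alpha}+\frac{2\sqrt\alpha\,\Gamma}{|\Delta|}.$$
If $\gamma(t)\le\alpha/20$, it follows that $|\Delta|\le4\sqrt\alpha\,\Gamma$. Otherwise (11) gives $|\Delta|\le8\alpha^2\le3200\,\gamma(t)^2$. In either case,
$$|\Delta|\le4\sqrt\alpha\big(\gamma(s)+\gamma(t)\big)+3200\,\gamma(t)^2+16\alpha^{5/2}\int_s^t\gamma.$$

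Sum this over the cells of all fast blocks, use (13) and (14), and add the contributions from Step 2. The total is at most $(38440+80+3+16)\alpha^3\le4\cdot10^4\alpha^3$. ∎

### C. The lower bound for Jacobian certificates

Proposition 4 holds for any gain $K$. When $K$ is a Jacobian, $\Phi$ is the derivative of an actual flow, and that flow must sweep a sphere of initial positions across the ball it encloses. Comparing volume contraction with a volume forced by topology is a device familiar from Bendixson-type criteria [13].

**Proposition 5.** *For system (5) with $n\in\{2,3\}$, every path certificate of range $r$ satisfies*
$$r\le80\,\alpha^4\ln(3\alpha),\tag{17}$$
*and every Jacobian certificate of range $r$ satisfies*
$$r\le3\cdot10^6\,\alpha^3\ln(3\alpha).\tag{18}$$

*Proof.* For (17), start with position error $r$. By (4) and (8), the error is at most $r/2$ at time $T=2\ln(8\alpha^2)$. By (11), $r/2\le8\alpha^2(\alpha^2T+1)$. Since $T+1\le5\ln(3\alpha)$, the bound follows.

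For (18), let $S_r\subset\mathbb R^n$ be the sphere of radius $r$ about the origin. For $\zeta\in S_r$, let $P(t,\zeta)$ be the position error at time $t$ of the closed-loop trajectory from $(R^*,p^*+\zeta)$. The map $P:[0,\infty)\times S_r\to\mathbb R^n$ is $C^1$.

*The image of $P$.* The segment from $x^*$ to $(R^*,p^*+\zeta)$ lies in $\mathcal I_r$. The flow fixes $x^*$ and contracts the $M$-length of this segment. By (8), $|P(t,\zeta)|\le4\alpha^2e^{-t/2}r$.

Take any $y_0$ with $0<|y_0|\le r/2$. The map $P(t,\cdot)$ has degree one about $y_0$ at $t=0$ and degree zero for large $t$. Hence $P$ takes the value $y_0$. If $b_n$ denotes the volume of the unit ball, the area formula gives
$$b_n(r/2)^n\le\int_{\{|P|\le r/2\}}|\det DP|\,dt\,d\zeta.\tag{19}$$

*The Jacobian of $P$.* In an orthonormal frame, the columns of $DP$ are the position components of $n$ closed-loop variations. Of these, $n-1$ start at unit vectors tangent to $S_r$. The last is the closed-loop vector field, which is a variation because the flow is autonomous.

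By (7) and (8), $\|\partial k/\partial x\|\le2\alpha^2$ on $\mathcal I_r$. Integrating along the segment from $x^*$ shows that the last variation has initial norm at most $2\alpha^2r$. Let $\Sigma(t,s)=\sigma_1\cdots\sigma_n$ be the norm of the $n$th exterior power of $\Phi(t,s)$. Applying (8) at times $0$ and $t$,
$$|\det DP|\le(4\alpha^2)^n\cdot2\alpha^2r\cdot\Sigma(t,0).\tag{20}$$

*The collapse.* Put $L=5\cdot10^4\alpha^3$ and $N=\lfloor r/(2L)\rfloor$. Suppose $|P(t,\zeta)|\le r/2$. Then $[0,t]$ contains $N$ consecutive intervals on each of which the displacement is at least $L$. On each of them, Proposition 4 gives $\sigma_n<1/2$.

All singular values are at most one on every interval, and $\Sigma$ is submultiplicative. Thus $\Sigma(t,0)\le2^{-N}$. Contraction also gives $\Sigma(t,0)\le e^{-nt/2}\le e^{-t}$. Taking the geometric mean,
$$\Sigma(t,0)\le2^{-N/2}e^{-t/2}.$$

The sphere $S_r$ has area $nb_nr^{n-1}$. Substituting into (19) and (20) yields
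$$2^{N/2}\le4n\,8^n\alpha^{2n+2}\le(3\alpha)^8.$$
So $N+1\le16\log_2(3\alpha)+1\le25\ln(3\alpha)$. Since $r<2L(N+1)$, (18) follows. ∎

*Remark:* Suppose the output contains $Du$ instead of $u$, for an invertible weight $D$. Then (2) and $K^\top K\preceq2\lambda\alpha M$ hold with $\alpha$ replaced by $\alpha\max\{1,\|D^{-1}\|^2\}$. The lower bounds use nothing more, so only their constants change.

## IV. CASE STUDY: A RIGID-BODY EXAMPLE

We now show that both exponents in Proposition 5 are attained, and compare them with the true gain. Variations $v=(\xi,y)$ are again written in the body frame, where
$$-\mathrm{ad}_{(\omega,\nu)}(\xi,y)=(-\omega\times\xi,\ -\omega\times y+\xi\times\nu).$$

Let the reference solve (5) with inputs $u^*,w^*$. Write $\tilde p=p-p^*$ and $Q=R^{*\top}R=\exp(\theta a^\wedge)$ with $|a|=1$. Under the feedback $u=u^*+k(x,x^*)$, and for $0<\theta<\pi$,
$$\dot\theta=a^\top(k_\omega+w_\omega-w_\omega^*),\qquad\dot{\tilde p}=R(k_\nu+w_\nu-w_\nu^*)+(R-R^*)(\nu^*+w_\nu^*).\tag{21}$$
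Here $\|R-R^*\|=2\sin(\theta/2)$. Let $\mathcal D_r$ be the set of pairs $(x,x^*)$ with $\theta\le\pi/3$ and $|\tilde p|\le r$.

### A. Designs that attain the exponents

**Proposition 6.** *Let $n\in\{2,3\}$ and $r\ge1$. In the original units, suppose $|u^*|,|w|,|w^*|\le b$, and take $2\lambda\ge\max\{1,10b\}$. In each case below there are a constant metric and a smooth feedback $u=u^*+k(x,x^*)$ that keeps $\mathcal D_r$ invariant.*

*(i) With $\alpha=5r^{1/3}$, conditions (2) and (3) hold on $\mathcal D_r$ for $K=\partial k/\partial x$. The design is a Jacobian certificate of range $r$.*

*(ii) With $\alpha=4r^{1/4}$, the feedback is the integral of a gain $K$ along the geodesic from $x^*$ to $x$, and (2) and (3) hold along this geodesic for all $(x,x^*)\in\mathcal D_r$. The design is a path certificate of range $r$.*

*Proof.* In normalized units the three signals are bounded by $1/10$. In both cases $\alpha\ge4$, and we take
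$$M=\operatorname{diag}(m_1I,m_2I),\qquad m_1=\alpha^3/4,\qquad m_2=10/\alpha.$$
Both gains will have the form
$$K(\xi,y)=\Big(-K_1\xi-\tfrac{m_2}{m_1}\,\chi\times y,\ -K_2y\Big),\qquad\langle K_1\rangle\succeq\tfrac{\alpha^2}{2}I,\quad\langle K_2\rangle\succeq3I,\tag{22}$$
for some vector $\chi$.

The terms of (6) that contain the angular velocity cancel by skew symmetry. Since $1-\alpha^2/4\le-\alpha^2/8$ and $-2+10/\alpha^2\le-1$, the quadratic form in (6) is at most
$$-\frac{\alpha^5}{32}|\xi|^2-m_2|y|^2+2m_2\,\xi^\top\big((\nu+w_\nu-\chi)\times y\big).$$
Hence (6) and (7) hold whenever
$$|\nu+w_\nu-\chi|\le\frac{\alpha^3}{18},\qquad|Kv|^2\le\frac{\alpha^4}{4}|\xi|^2+9|y|^2\quad\text{for all }v.\tag{23}$$

(i) Using the attitude error of [15], set
$$k_\omega=-\tfrac{\alpha^2}{2}\sin\theta\;a,\qquad k_\nu=-3R^{*\top}\tilde p.$$
Its Jacobian is (22) with $\chi=0$, $K_2=3Q$ and $K_1=\frac{\alpha^2}{2}E$, where $E=\frac12(\operatorname{tr}(Q)I-Q^\top)$.

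The matrix $E$ acts as $\cos\theta$ along $a$. On $a^\perp$ it acts as $\cos(\theta/2)$ times a rotation through $\theta/2$. For $\theta\le\pi/3$ we thus have $\|E\|\le1$, $\langle E\rangle\succeq I$ and $\langle Q\rangle\succeq I$. Also $|\nu+w_\nu|\le3r+1/5\le\alpha^3/18$. So (22) and (23) hold.

By (21),
$$\dot\theta\le-\tfrac{\alpha^2}{2}\sin\theta+\tfrac15,\qquad\tfrac{d}{dt}|\tilde p|\le-\tfrac32|\tilde p|+\tfrac25.$$
The right sides are negative at $\theta=\pi/3$ and $|\tilde p|=r$, respectively. This proves invariance.

(ii) The geodesic is $(R^*\exp(s\theta a^\wedge),\,p^*+s\tilde p)$ for $0\le s\le1$. Its body-frame tangent is $(\theta a,y(s))$, where $y(s)=\exp(-s\theta a^\wedge)R^{*\top}\tilde p$.

For $\kappa=(\kappa_\omega,\kappa_\nu)$, let $K(\kappa)$ be (22) with $K_1=\frac{\alpha^2}{4}I$, $K_2=\frac32I$ and $\chi=\kappa_\nu$. Define $k=\kappa(1)$ by
$$\kappa(0)=0,\qquad\kappa'(s)=K(\kappa(s))\,(\theta a,y(s)).$$
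Then $\kappa_\nu(s)=-\frac32\int_0^sy$, so $|\chi|\le3r/2$ and $(m_2/m_1)|\chi|\le60r/\alpha^4\le1$. It follows that $|Kv|^2\le\frac{\alpha^4}{8}|\xi|^2+\frac{17}{4}|y|^2$. The input at the point $s$ is $u^*+\kappa(s)$, so $|\nu+w_\nu-\chi|\le1/5$. Thus (23) holds.

For $s'\le s$, the vector $y(s)$ is $y(s')$ rotated about $a$ through $-(s-s')\theta$. Hence $a^\top(y(s')\times y(s))\le0$, and
$$a^\top k_\omega=-\frac{\alpha^2}{4}\theta+\frac{3m_2}{2m_1}\int_0^1\!\!\int_0^sa^\top\big(y(s')\times y(s)\big)\,ds'\,ds\le-4\theta.$$
Similarly, $Ry(s)$ is $\tilde p$ rotated through at most $\pi/3$, so $\tilde p^\top Rk_\nu\le-\frac34|\tilde p|^2$. By (21),
$$\dot\theta\le-4\theta+\tfrac15,\qquad\tfrac{d}{dt}|\tilde p|\le-\tfrac34|\tilde p|+\tfrac25,$$
and $\mathcal D_r$ is invariant. When $u^*=w=w^*=0$ the additive constants vanish, which gives (4).

In both designs, the case $x=x^*$ verifies Assumption 1 on all of $SE(n)$. ∎

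Propositions 5 and 6 together determine the exponents.

**Corollary 7.** *For system (5) with $n\in\{2,3\}$, there is an absolute constant $c>0$ such that for all $r\ge2$,*
$$c\Big(\frac r{\ln r}\Big)^{1/3}\le\alpha_J(r)\le5r^{1/3},\qquad c\Big(\frac r{\ln r}\Big)^{1/4}\le\alpha_P(r)\le4r^{1/4}.$$
*In particular, $\alpha_J(r)/\alpha_P(r)=r^{1/12+o(1)}$ as $r\to\infty$.*

*Remark:* The term $\chi\times y$ in design (ii) corrects sideways errors by steering, which is cheap at high speed. Proposition 5 shows that no Jacobian can reproduce its benefit. The existence argument of [1, Proposition 3] passes from a path-integrable gain to an explicit feedback. By Corollary 7, such a passage cannot in general preserve the certified gain within a constant factor, even if $M$ and $\lambda$ are chosen again.

*Remark:* The hypothesis on $G$ in Proposition 3 matters. On the direct product $SO(n)\times\mathbb R^n$, the term $\xi\times\nu$ is absent. Design (i) with $k_\nu=-3\tilde p$ then certifies $\alpha=4$ for every range.

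### B. Comparison with the true gain

**Proposition 8.** *In the original units, suppose $|u^*|,|w|,|w^*|\le b$ and $\theta(0)\le\pi/3$. Let $c>2b$ and $k=-c\,(\theta a,\,R^\top\tilde p)$. Then for every initial position error and every $T>0$,*
$$\sup_{[0,T]}|z-z^*|^2\le\frac{1+c^2}{(c-b)^2}\sup_{[0,T]}|w-w^*|^2+(1+c^2)\,d(x(0),x^*(0))^2.$$

*Proof.* By (21), $\dot\theta\le-c\theta+2b$, so $\theta\le\pi/3$ at all times. Put $\varrho^2=\theta^2+|\tilde p|^2=d(x,x^*)^2$. Then
$$\varrho\dot\varrho\le-c\varrho^2+2b\,\theta|\tilde p|+\varrho|w-w^*|\le-(c-b)\varrho^2+\varrho|w-w^*|.$$
Thus $\varrho\le\max\{\varrho(0),\ \sup_{[0,T]}|w-w^*|/(c-b)\}$ on $[0,T]$. Finally, $|z-z^*|^2\le(1+c^2)\varrho^2$. ∎

The true gain therefore approaches one as $c\to\infty$, with no dependence on $r$.

*Remark:* A differential analysis can also avoid the growth if it uses two decay rates. In design (i), replace the attitude gain $\alpha^2/2$ by $4r$. On $\mathcal D_r$, in normalized units,
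$$\tfrac{d}{dt}|\xi|\le-2r|\xi|+|\delta w|,\qquad\tfrac{d}{dt}|y|\le-\tfrac32|y|+4r|\xi|+|\delta w|.$$
For $v(0)=0$ and $|\delta w|\le1$, we get $|\xi|\le1/(2r)$, $|y|\le2$ and $|\delta u|^2\le40$. The differential gain is below $7$ for every $r\ge1$. By Proposition 5, no Jacobian certificate can establish this for large $r$.

## V. CONCLUSION

We studied the RCCM inequalities for fully actuated left-invariant kinematics, with the control in the output and a state-dependent metric valid at rest. Unless the group has a bi-invariant metric, the certified gain must grow polynomially with the range of initial errors. On $SE(2)$ and $SE(3)$, the exponent is exactly $1/3$ for the Jacobian certificates used in neural synthesis and exactly $1/4$ for path certificates, while the true gain stays bounded. Better training cannot lower these exponents, so further progress requires a different certificate, such as one with several decay rates. We have not determined whether the logarithmic factors are necessary, what the Jacobian exponent is on other groups, or how much is gained by letting the metric depend on the reference.
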